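\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbf E}
\newcommand{\p}{\mathbf P}
\newcommand{\eps}{\varepsilon}
\newcommand{\mc}{\mathcal}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\scp}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\KL}{KL}
\newtheorem{theo}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{lemmaApp}{Lemma}[section]

\title{Signal recovery from $b$-bit measurements: the optimal error constant and the optimal bit depth for arbitrary decoders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We study the recovery of a structured unit vector from $m$ Gaussian measurements that are perturbed by noise of level $\sigma$ and quantized to $b$ bits. Slawski and Li bounded the error of a linear estimator asymptotically by $24\,\Omega w/\sqrt m$, where $w$ is a Gaussian width and $\Omega$ depends on the quantizer and the noise. They deduced that $b=1$ makes the best use of a bit budget. For $\sigma>0$ we show that a second pass, which needs no additional knowledge, replaces $24\,\Omega$ by $J^{-1/2}$ for convex constraints and by $2J^{-1/2}$ otherwise. Here $J$ is a Fisher information. The constant $J^{-1/2}$ is strictly below that of the generalized Lasso, and no decoder improves on it. For $\sigma=0$ we show that a measurement with threshold set $T$ is asymptotically worth $\sum_{t\in T}e^{-t^2/2}$ signs. These results determine the trade-off between $m$ and $b$ for optimal decoders, simultaneously for all classes of low complexity. There is a single critical noise level $\sigma_c\in(2/5,1)$, with one bit optimal above it and suboptimal below it. As $\sigma\to0$, the optimal depth is $\log_2(1/\sigma)+\frac12\log_2\log_2(1/\sigma)+O(1)$, and Lloyd--Max quantization ceases to be optimal.
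\end{abstract}

\section{Introduction}

Compressed sensing reconstructs a signal of low complexity from few linear measurements. Before they are stored or transmitted, these measurements must be quantized. A budget of $B=mb$ bits can then be spent on many coarse measurements or on fewer fine ones. Rates of convergence cannot decide between $b=1$ and $b=2$, since the two errors differ by a constant factor. The decision requires exact constants.

Slawski and Li \cite{SL} carried out this comparison for the linear estimator of Plan and Vershynin \cite{PV}. Their main theorem states that, with high probability,
\begin{equation}\label{eq:SL}
\|\wh x_{\rm lin}-x^*\|\le 24\,\Omega\,\frac{w}{\sqrt m}
\end{equation}
as $n\to\infty$, provided that $\|x^*\|_\infty\to0$. The quantities $\Omega$ and $w$ are recalled in \S\ref{sec:prep}. Minimizing $\Omega$ singles out the Lloyd--Max quantizer, and it favours $b=1$ at every noise level. Their experiments suggest that other decoders behave differently at low noise, and they leave this question open. We find the best constant in \eqref{eq:SL} over all decoders and work out the resulting trade-off.

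\paragraph{Outline and summary of contributions.}
In \S\ref{sec:model} we define a two-pass estimator. Theorem \ref{th:main} in \S\ref{sec:analysis} bounds its error in finite samples, with no condition on $\|x^*\|_\infty$ and with $J^{-1/2}$ in place of $24\,\Omega$ (twice that for non-convex constraints). Theorem \ref{th:opt} shows that $J$ governs the optimal risk of every signal class of small entropy. Theorem \ref{th:zero} gives the exchange rate between any two quantizers in the noiseless case, where Fisher information is infinite. Theorem \ref{th:trade} describes the optimal bit depth. Limitations are discussed in \S\ref{sec:concl}, and all proofs are in the appendix.

\paragraph{Related work.}
Finite-sample bounds of order $w/\sqrt m$ for linear methods appear in \cite{PVY,PVlasso}; see \cite{ABC} for recent uniform guarantees. The exact constant of the generalized Lasso is $\sqrt{\Omega^2-1}$ when $w^2/m$ is small \cite{TAH,OS}. For non-linear methods, exact errors are known when $m$ is proportional to $n$, for convex losses in unstructured binary models \cite{TPT} and for the Bayes estimator under product priors \cite{BKMMZ}. First-order expansions of penalized estimators are given in \cite{BK}, and the exact minimax constant of unquantized sparse regression in \cite{GGWM}. Without noise, the optimal error decays like $1/m$ up to logarithms \cite{JLBB,MM}. Chen and Yuan \cite{CY} obtain its dependence on the number of levels of a dithered quantizer up to logarithmic factors. These results do not compare two bit depths for a general signal class and an unrestricted decoder.

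A change of regime was predicted by Laska and Baraniuk \cite{LB} from a bound for an oracle decoder. Kamilov, Goyal and Rangan \cite{KGR} optimize quantizers numerically for message passing and point out that the Lloyd criterion need not be appropriate. Fisher information under a bit budget is studied for a scalar parameter in \cite{VHCV}.

Several ideas in our proofs are borrowed. The second pass is Le Cam's one-step correction \cite[\S5.7]{vdV}, analysed with the orthogonal decomposition of \cite{PVY}. Adding measurements one at a time and relating information increments to the Bayes risk follows Reeves and Pfister \cite{RP}. Interpolation with a Gaussian channel is central to \cite{BKMMZ}. Fisher information is known to control mutual information for weak inputs \cite{PM} and in rank-one matrix estimation \cite{KXZ}.

\paragraph{Notation.}
We write $\|\cdot\|$ for the Euclidean norm, $B_q^n$ for the unit $\ell_q$-ball and $\mathbb S^{n-1}$ for the sphere, with $n\ge2$. The letter $g$ denotes a standard Gaussian variable or vector, and $\phi,\Phi$ are the standard Gaussian density and distribution function. The least size of an $r$-net contained in $\mc X$ is $N(\mc X,r)$. Information is measured in nats. Positive constants $c,C$ may change from line to line.

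\section{Two-pass recovery from quantized measurements}\label{sec:model}

\emph{Measurement model.} As in \cite{SL}, we observe $a_i\sim N(0,I_n)$ and
\begin{equation}\label{eq:model}
y_i=Q(\scp{a_i}{x^*}+\sigma\xi_i),\qquad \xi_i\sim N(0,1),\quad i=1,\dots,m,
\end{equation}
where all $a_i,\xi_i$ are independent. The signal is a unit vector in a known compact set $\mc C\subseteq B_2^n$. The quantizer $Q$ is an odd, nondecreasing step function with $2^b$ distinct values. Its bins are $[t_{k-1},t_k)$, where $-\infty=t_0<\dots<t_{2^b}=\infty$. The set $T$ of finite thresholds is symmetric and contains $0$. We write $k_i$ for the bin of observation $i$.

\emph{Score.} Let $\sigma>0$, $p_k(z)=\p(t_{k-1}\le z+\sigma g<t_k)$ and $\mu(\alpha,\beta)=\E[g\mid\alpha\le g<\beta]$. The score of the quantizer is
\[
S_{\sigma,T}(k,z)=\frac{p_k'(z)}{p_k(z)}=\frac1\sigma\,\mu\Big(\frac{t_{k-1}-z}{\sigma},\frac{t_k-z}{\sigma}\Big).
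\]

\emph{First pass.} Fix $\eps\in(0,1/4]$ and put $m_0=\lceil\eps m\rceil$. Let $x^0$ maximize $\scp\eta x$ over $\mc C$, where $\eta=m_0^{-1}\sum_{i\le m_0}\sign(y_i)a_i$. This is the linear estimator applied to the signs. With $\wh F_k$ the fraction of indices $i\le m_0$ such that $k_i\le k$, set
\[
\wt x=\frac{x^0}{\|x^0\|},\qquad \wh\sigma^2=\frac{2}{\pi\scp{\eta}{x^0}^2}-1,\qquad \wh t_k=\sqrt{1+\wh\sigma^2}\;\Phi^{-1}(\wh F_k).
\]

\emph{Second pass.} For $i>m_0$ let $\wh S_i=S_{\wh\sigma,\wh T}(k_i,\scp{a_i}{\wt x})$, and define
\begin{equation}\label{eq:est}
\zeta=\wt x+\frac{\sum_{i>m_0}\wh S_i\,(I_n-\wt x\wt x^\top)a_i}{\sum_{i>m_0}\wh S_i^2},\qquad
\wh x\in\operatorname*{argmin}_{x\in\mc C}\|\zeta-x\|.
\end{equation}
If some quantity is undefined, return $x^0$.

The procedure requires one linear maximization and one projection. It uses neither $\sigma$ nor $T$. A signal of unknown norm is therefore covered too, since the norm can be absorbed into $\sigma$ and $T$.

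\section{Analysis}\label{sec:analysis}

\subsection{Preparations}\label{sec:prep}

Three kinds of quantities enter the results.

\textbf{(Q1)} The constant in \eqref{eq:SL} is $\Omega=\Psi/\lambda$, where $\Psi^2=\E y_1^2$ and $\lambda=\E[y_1\scp{a_1}{x^*}]$. We replace it by means of the average Fisher information
\[
J=\E\,\iota(g),\qquad \iota(z)=\sum_k\frac{p_k'(z)^2}{p_k(z)}.
\]

\begin{lemma}\label{lem:J}
For $\sigma>0$ and every quantizer, $\frac{2}{\pi\sigma\sqrt{1+\sigma^2}}\le J\le\sigma^{-2}$ and $J^{-1}<\Omega^2-1$.
\end{lemma}

\textbf{(Q2)} As in \cite{SL}, let $\overline\Delta=\{(x-x^*)/\|x-x^*\|:x\in\mc C\setminus\{x^*\}\}$ and $w=\E\sup_{v\in\overline\Delta}|\scp gv|$.

\textbf{(Q3)} For compact $\mc X\subseteq\mathbb S^{n-1}$, let
\[
R(m)=R_Q(m)=\inf_{\wh x}\sup_{x^*\in\mc X}\E\|\wh x-x^*\|^2
\]
be the minimax risk in model \eqref{eq:model}. Here decoders may know $\sigma$ and $T$. Let $G(\gamma)$ be the corresponding risk for denoising, that is, for the single observation $x^*+\gamma^{-1/2}g$.

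\subsection{Main results}

\begin{theo}\label{th:main}
Let $\sigma>0$. There is a constant $C$ depending only on $\sigma$ and $T$ with the following property. If $\eps\in(0,1/4]$, $u\ge1$ and $m\ge C\eps^{-4}(w+u)^2$, then with probability at least $1-Ce^{-u^2/2}$ the estimator \eqref{eq:est} satisfies
\begin{equation}\label{eq:main}
\|\wh x-x^*\|\le\chi\,\frac{(1+\eps)w+Cu}{\sqrt{mJ}},
\end{equation}
where $\chi=1$ if $\mc C$ is convex and $\chi=2$ otherwise.
\end{theo}

By Lemma \ref{lem:J}, $J^{-1/2}$ is always smaller than the constant of the generalized Lasso. For a fixed quantizer, the gain is unbounded as $\sigma\to0$. For example, at $b=1$ and $\sigma=0.1$ one has $24\,\Omega\approx30.2$, $\sqrt{\Omega^2-1}\approx0.77$ and $J^{-1/2}<0.40$.

The next theorem shows that $J$ measures the value of a measurement for every signal class.

\begin{theo}\label{th:opt}
Let $\sigma>0$. There are constants $c,C$ depending only on $\sigma$ with the following property. For every quantizer, every compact $\mc X\subseteq\mathbb S^{n-1}$, every $\eps\in(0,1/2]$ and every $m\ge C\eps^{-4}\log(2N(\mc X,c\eps^2))$,
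\begin{equation}\label{eq:sand}
(1-\eps)\,G\big((1+\eps)mJ\big)-\varrho_m\le R(m)\le(1+\eps)\,G\big((1-\eps)mJ\big)+\varrho_m,
\end{equation}
where $\varrho_m=C\eps^{-1}e^{-\eps^4m/C}$. The same inequalities hold for the Bayes risks under any prior on $\mc X$.
\end{theo}

The remainder is exponentially small, so \eqref{eq:sand} remains informative when the risks tend to zero. For fixed $\eps$, Sudakov's inequality shows that the hypothesis holds once $m$ exceeds a large multiple of $(\E\sup_{x\in\mc X}|\scp gx|)^2$.

\subsection{Sparse signals}

Theorem \ref{th:opt} transfers exact constants from denoising to quantized sensing. We record the leading example.

\begin{cor}\label{cor:sparse}
Fix $\sigma>0$ and $Q$, and let $\mc X$ consist of the $s$-sparse unit vectors. If $s\to\infty$, $s/n\to0$ and $s\log(n/s)/m\to0$, then
\[
R(m)=(2+o(1))\,\frac{s\log(n/s)}{mJ}.
\]
The lower bound persists when $\|x^*\|_1$ is known. In particular, for the convex set $\mc C=\|x^*\|_1B_1^n\cap B_2^n$, no estimator satisfies Theorem \ref{th:main} with a constant $\chi<1$.
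\end{cor}

\subsection{Extension to noiseless measurements}

For $\sigma=0$, only measurements close to a threshold are informative once the signal is roughly known. This leads to
\[
\kappa(Q)=\sum_{t\in T}e^{-t^2/2},
\]
which equals one for the sign.

\begin{theo}\label{th:zero}
Let $\sigma=0$ and $\eps\in(0,1/2]$, and let $Q,Q'$ be quantizers of any depths. There are constants $c,C$ depending only on $Q,Q',\eps$ with the following property. If $m\ge C$, $\log N(\mc X,c/\sqrt{\log m})\le cm/\log m$ and $m\,\kappa(Q)\ge(1+\eps)\,m'\kappa(Q')$, then
\[
\sqrt{R_Q(m)}\le(1+\eps)\sqrt{R_{Q'}(m')}+C\,\frac{\log m}{m}.
\]
\end{theo}

Since $Q$ and $Q'$ can be interchanged, the exchange rate $\kappa(Q)/\kappa(Q')$ is exact. The last term is negligible if $\mc X$ contains the unit sphere of a subspace of dimension $d\gg\log m$, because counting quantization cells gives an error of order at least $d/m$; cf.\ \cite{JLBB,CY}.

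The two-bit Lloyd--Max quantizer has thresholds $0$ and $\pm0.9816$ \cite{Max}, so $\kappa\approx2.235$. One such measurement is thus worth more than two signs. This establishes for optimal decoders the advantage that \cite{SL} observed empirically for iterative hard thresholding.

\subsection{Implications for the trade-off between $m$ and $b$}

Return to $\sigma>0$, and let $J_b(\sigma)$ be the supremum of $J$ over $b$-bit quantizers. Put $J_*=\max_b J_b(\sigma)/b$, and call a maximizing depth \emph{optimal}. This name is justified as follows.

\begin{cor}\label{cor:budget}
Let $R_*(B)$ be the infimum of $R_Q(\lfloor B/b\rfloor)$ over all $b$ and all $b$-bit quantizers $Q$. Then \eqref{eq:sand} and its hypothesis carry over with $(R,m,J)$ replaced by $(R_*,B,J_*)$.
\end{cor}

\begin{theo}\label{th:trade}
\begin{enumerate}
\item[(a)] There is $\sigma_c\in(2/5,1)$ such that $b=1$ is the only optimal depth for $\sigma>\sigma_c$, and is not optimal for $0<\sigma<\sigma_c$.
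\item[(b)] Let $\ell=\log_2(1/\sigma)$. As $\sigma\to0$, every optimal depth equals $\ell+\frac12\log_2\ell+O(1)$.
\item[(c)] Fix $b\ge2$. Let $Q_\sigma$ be the $b$-bit Lloyd--Max quantizer for $N(0,1+\sigma^2)$, with information $J_b^{\rm LM}(\sigma)$. Then
\[
\limsup_{\sigma\to0}\frac{J_b^{\rm LM}(\sigma)}{J_b(\sigma)}\le\frac{\kappa(Q_0)}{2^b-1}<1.
\]
\end{enumerate}
\end{theo}

The recommendation $b=1$ of \cite{SL} therefore extends to optimal decoders when the noise is at least as strong as the signal. It fails at low noise. There, by (c), the two-bit Lloyd--Max quantizer also loses more than a quarter of the attainable information.

\section{Conclusion}\label{sec:concl}

The value of a quantized measurement is a single number that does not depend on the signal class: $J$ with noise and $\kappa$ without. Maximizing it per bit yields one change of regime for the optimality of signs.

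Some questions remain. Our results concern sample sizes that are large relative to the complexity of the class, and Theorems \ref{th:main} and \ref{th:opt} are not uniform as $\sigma\to0$. We do not claim that $\chi=2$ is optimal for non-convex constraints. The decoders behind Theorems \ref{th:opt} and \ref{th:zero} need not be efficient. Finally, we have located $\sigma_c$ only within an interval.

\appendix
\bigskip
\noindent{\Large\textbf{Appendix: Proofs and Derivations}}

\section{Proof of Lemma \ref{lem:J}}\label{app:J}

Write $z=\scp{a_1}{x^*}$, $j=\sigma^2J$ and $j_b=\sigma^2J_b$. The true score is $S^*=S_{\sigma,T}(k_1,z)=\sigma^{-1}\E[\xi_1\mid k_1,z]$. It satisfies $\E[S^*\mid z]=0$ and $\E (S^*)^2=J$. Hence
\begin{equation}\label{eq:var}
j=1-\E\var(\xi_1\mid k_1,z)\le1,
\end{equation}
and adding thresholds cannot decrease $j$. In particular, $j\ge j_1$.

For the sign, $j_1=\E\,i_1(g/\sigma)$ with $i_1(u)=\phi(u)^2/(\Phi(u)\Phi(-u))$. Computing the Gaussian measure of the complement of a square in polar coordinates gives the classical formula
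\[
4\Phi(u)\Phi(-u)=\frac4\pi\int_0^{\pi/4}\exp\Big(-\frac{u^2}{2\cos^2\vartheta}\Big)d\vartheta .
\]
The logarithm of this expression is convex in $u^2$. Its slope starts at $-2/\pi$ and never exceeds $-1/2$. Put $\alpha=2-4/\pi=0.72676\ldots$. It follows that $i_1(u)\ge\frac2\pi e^{-u^2/2}$, and that $\beta(u)=i_1(u)e^{\alpha u^2/2}$ is nonincreasing in $|u|$ with $\beta(0)=2/\pi$. Integration yields
\begin{equation}\label{eq:one}
\frac2\pi\frac{\sigma}{\sqrt{1+\sigma^2}}\le j_1=\frac{\sigma}{\sqrt{\alpha+\sigma^2}}\;\E\,\beta\Big(\frac g{\sqrt{\alpha+\sigma^2}}\Big)\le\frac2\pi\frac{\sigma}{\sqrt{\alpha+\sigma^2}}.
\end{equation}

Finally, let $\theta(z)=\E[y_1\mid z]$. Gaussian integration by parts gives
\[
\lambda=\E\theta'(z)=\E[y_1S^*]=\E[(y_1-\theta(z))S^*].
\]
Thus $\lambda^2\le J(\Psi^2-\E\theta(z)^2)$. Since $\theta$ is bounded and $\lambda=\E[z\theta(z)]>0$, the Cauchy--Schwarz inequality $\lambda^2<\E\theta(z)^2$ is strict. This proves $J^{-1}<\Omega^2-1$. \qed

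\section{Proof of Theorem \ref{th:main}}

Constants depend only on $\sigma$ and $T$. Write the hypothesis as $m\ge C_0\eps^{-4}(w+u)^2$, with $C_0$ to be chosen last. Put $m_1=m-m_0$ and $\delta=(w+u)/\sqrt{m_0}$. Then
\begin{equation}\label{eq:delta}
\delta\le\eps/\sqrt{C_0},\qquad \delta^2\le\eps(w+u)/\sqrt{C_0m}.
\end{equation}
Each event used below fails with probability at most $Ce^{-u^2/2}$.

\emph{Step 1. The first pass.}
Let $z_i=\scp{a_i}{x^*}$ and $P=I_n-x^*x^{*\top}$. The vectors $Pa_i$ are independent of $(z_i,y_i)$. We may therefore write
\[
\eta=\bar\lambda x^*+m_0^{-1/2}Pg,\qquad \bar\lambda=m_0^{-1}\sum_{i\le m_0}\sign(y_i)z_i,
\]
where $\E\bar\lambda=\lambda_1=\sqrt{2/(\pi(1+\sigma^2))}$. By Jensen's inequality and Gaussian concentration, we may assume $\sup_{v\in\overline\Delta}|\scp{Pg}v|\le w+u$. By Hoeffding's inequality, we may also assume $|\bar\lambda-\lambda_1|\le C\delta$ and $|\wh F_k-\Phi(t_k/\sqrt{1+\sigma^2})|\le\delta$ for all $k$.

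Since $\|x^0\|\le1$ and $\scp\eta{x^0}\ge\scp\eta{x^*}=\bar\lambda$,
\[
\tfrac12\bar\lambda\|x^0-x^*\|^2\le\bar\lambda\scp{x^*}{x^*-x^0}\le m_0^{-1/2}\scp{Pg}{x^0-x^*}\le\delta\|x^0-x^*\|.
\]
Moreover, $\bar\lambda\le\scp\eta{x^0}\le\bar\lambda+2\delta$. The formulas for $\wh\sigma$ and $\wh t_k$ are smooth near the true values, so
\begin{equation}\label{eq:pilot}
\|\wt x-x^*\|+|\wh\sigma-\sigma|+\max_{0<k<2^b}|\wh t_k-t_k|\le C\delta.
\end{equation}
From now on we condition on such a first pass.

\emph{Step 2. The estimated score.}
The function $\mu$ is nondecreasing in both arguments. The derivative of $s\mapsto\mu(\alpha+s,\beta+s)$ equals one minus a variance. Hence $\mu$ is $1$-Lipschitz for the maximum norm of its finite arguments. With $S_i^*=S_{\sigma,T}(k_i,z_i)$, \eqref{eq:pilot} gives
\[
|\wh S_i-S_i^*|\le C\delta(1+|z_i|+|S_i^*|)+C|\scp{a_i}{\wt x-x^*}|.
\]
The variable $\sigma S_i^*$ is a conditional expectation of $\xi_i$ and is thus sub-Gaussian. So $\wh S_i-S_i^*$ has sub-Gaussian norm at most $C\delta$.

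Write $x^*=\wt x\cos\vartheta+e\sin\vartheta$ with a unit vector $e\perp\wt x$ and $0\le\vartheta\le C\delta$. Let $\omega_i=\scp{a_i}e$. Integrating by parts in $\omega_i$ with $\scp{a_i}{\wt x}$ held fixed,
\[
\E[\wh S_i\omega_i]=\sin\vartheta\;\E\sum_kS_{\wh\sigma,\wh T}(k,\scp{a_i}{\wt x})\,p_k'(z_i)=\sin\vartheta\;\E[\wh S_iS_i^*]=(J+O(\delta))\sin\vartheta.
\]
Also $\E\wh S_i^2=J+O(\delta)$. Bernstein's inequality now yields
\begin{equation}\label{eq:bern}
\sum_{i>m_0}\wh S_i^2=m_1J(1+O(\delta)),\qquad
q:=\frac{\sum_{i>m_0}\wh S_i\omega_i}{\sum_{i>m_0}\wh S_i^2}=\sin\vartheta+O\Big(\delta^2+\frac u{\sqrt m}\Big).
\end{equation}

\emph{Step 3. Gaussian representation.}
Let $P_2$ be the projection onto the span of $\wt x$ and $e$, and let $\tau=(\sum_{i>m_0}\wh S_i^2)^{-1/2}$. The vectors $(I_n-P_2)a_i$ are independent of all $\wh S_i$. For a new standard Gaussian vector $g$, we thus have
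\[
\zeta=x^*+\tau g+h,\qquad h=(1-\cos\vartheta)\wt x+(q-\sin\vartheta)e-\tau P_2g.
\]
We may assume $\|P_2g\|\le u$ and $\sup_{v\in\overline\Delta}|\scp gv|\le w+u$. Then \eqref{eq:bern} gives $\|h\|\le C(\delta^2+u/\sqrt m)$.

\emph{Step 4. Projection.}
We have $\|\wh x-x^*\|^2\le\chi\scp{\zeta-x^*}{\wh x-x^*}$. For convex $\mc C$ this is the variational inequality of the projection. Otherwise it follows by expanding $\|\zeta-\wh x\|^2\le\|\zeta-x^*\|^2$. Therefore
\[
\|\wh x-x^*\|\le\chi\Big(\frac{(1+C\delta)(w+u)}{\sqrt{m_1J}}+C\delta^2+\frac{Cu}{\sqrt m}\Big).
\]
Now use \eqref{eq:delta}, $m_1\ge(1-\eps)m-1$ and $(1-\eps)^{-1/2}\le1+2\eps/3$. For large $C_0$ we obtain \eqref{eq:main}. \qed

\section{Proof of Theorem \ref{th:opt}}

We need three lemmas. Constants in this section depend only on $\sigma$.

\begin{lemmaApp}\label{lem:gauss}
If $U$ is a centered random vector independent of $g$, then $\KL(U+g\,\|\,g)\le\frac32\E\|U\|^3$. Consequently,
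\[
\E\|U\|^2-3\,\E\|U\|^3\le2I(U;U+g)\le\E\|U\|^2.
\]
\end{lemmaApp}
\begin{proof}
Let $A=\{\|U\|\le1\}$, and let $U',U''$ be independent with the law of $U$ given $A$. Since $e^s\le1+s+s^2$ on $[-1,1]$,
\[
\chi^2(U'+g\,\|\,g)=\E e^{\scp{U'}{U''}}-1\le\|\E U'\|^2+(\E\|U'\|^2)^2\le\|\E U'\|+\E\|U'\|^3.
\]
Centering gives $\p(A)\|\E U'\|\le\E[\|U\|^3;A^c]$. By convexity of $\KL$ and the bound $\KL\le\chi^2$,
\[
\KL(U+g\,\|\,g)\le\p(A)\chi^2(U'+g\,\|\,g)+\tfrac12\E[\|U\|^2;A^c]\le\tfrac32\E\|U\|^3.
\]
Finally, $I(U;U+g)=\frac12\E\|U\|^2-\KL(U+g\,\|\,g)$.
\end{proof}

\begin{lemmaApp}\label{lem:step}
Let $x$ have any distribution on $\mathbb S^{n-1}$, let $h=x-\E x$, and let $V=(a,y)$ be one measurement of $x$. Then $\big|2I(x;V)-J\,\E\|h\|^2\big|\le C\,\E\|h\|^3$.
\end{lemmaApp}
\begin{proof}
Fix $z\in\R$, and let $P_s$ be the law of $Q(z+\sigma s+\sigma\xi)$. Under $P_0$, the likelihood ratio of $P_s$ is $L_s=\E[e^{s\xi-s^2/2}\mid y]$. Conditional expectation contracts $L^p$ norms. For $|s|\le1$ we therefore have
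\[
\|L_s-1-s\E[\xi\mid y]\|_{L^2}\le Cs^2,\qquad \|L_s-1\|_{L^3}\le C|s|.
\]
Since $|(1+d)\log(1+d)-d-d^2/2|\le|d|^3$ for $d\ge-1$, it follows that
\[
|\KL(P_s\|P_0)-\tfrac12s^2\sigma^2\iota(z)|\le C|s|^3.
\]
This also holds for $|s|>1$, because both terms lie in $[0,s^2/2]$.

For a centered real variable $U$, the information between $U$ and a draw from $P_U$ is $\E\KL(P_U\|P_0)-\KL(\E P_U\|P_0)$. The subtracted term is at most $\frac32\E|U|^3$, by data processing and Lemma \ref{lem:gauss}. Apply this conditionally on $a$, with $z=\scp a{\E x}$ and $U=\scp ah/\sigma$. We obtain
\[
2I(x;V)=\E\big[\iota(\scp a{\E x})\scp ah^2\big]+O(\E\|h\|^3).
\]

Write $\E x=\rho e$ with $\|e\|=1$ and $\rho\ge0$, and put $v=\E\|h\|^2=1-\rho^2$. The main term equals
\[
v\,\E\iota(\rho g)+\E\scp eh^2\cdot\E[\iota(\rho g)(g^2-1)].
\]
The total variation distance between $\rho g$ and $g$ is at most $1-\rho\le v$. As $0\le\iota\le\sigma^{-2}$, the first summand is $Jv+O(v^2)$. For the second, $\|x\|=1$ implies $2\rho\scp eh=v-\|h\|^2$. Hence
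\[
\E\scp eh^2=(\rho^2+v)\E\scp eh^2\le\tfrac14\E\|h\|^4+v^2.
\]
The claim follows from $v^2\le\E\|h\|^4\le2\E\|h\|^3$.
\end{proof}

\begin{lemmaApp}\label{lem:net}
Let $\sigma\ge0$ and $r>0$. From $k$ measurements one can construct $\wt x\in\mc X$ such that $\p(\|\wt x-x\|>2r)\le N(\mc X,r)e^{-cr^2k}$ for every signal $x\in\mc X$. The same holds for the observation $x+k^{-1/2}g$, for any real $k>0$.
\end{lemmaApp}
\begin{proof}
Let $\eta=k^{-1}\sum_i\sign(y_i)a_i$ in the first case and $\eta=x+k^{-1/2}g$ in the second. Then $\E\eta=\lambda'x$ with $\lambda'\ge c$, and $\scp{\eta-\E\eta}v$ is sub-Gaussian with variance proxy $C\|v\|^2/k$. Let $\wt x$ maximize $\scp\eta\cdot$ over a minimal $r$-net, and let $v_0$ be a net point within distance $r$ of $x$. For a net point $v$ with $d=\|v-x\|>2r$, we have $\E\scp\eta{v_0-v}\ge3\lambda'd^2/8$ and $\|v-v_0\|\le3d/2$. So $v$ is chosen with probability at most $e^{-cd^2k}$. A union bound finishes the proof.
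\end{proof}

\emph{Step 1. Combining the two experiments.}
Let $x$ follow a prior on $\mc X$. Until Step 5, $R$ and $G$ denote Bayes risks. Let $Y_\gamma=\gamma x+W_\gamma$, where $W$ is an independent standard Brownian motion. Let $D(\gamma,k)$ consist of $Y_\gamma$ and $k$ quantized measurements. With $h=x-\E[x\mid D(\gamma,k)]$, define
\[
F(\gamma,k)=I(x;D(\gamma,k)),\qquad M(\gamma,k)=\E\|h\|^2.
\]
Both $R(k)=M(0,k)$ and $G(\gamma)=M(\gamma,0)$ are nonincreasing. The identity of Guo, Shamai and Verd\'u \cite{GSV} states that $2F(\gamma,0)=\int_0^\gamma G$.

Put $\delta=\eps^2/16$, $J_\pm=(1\pm\delta)J$ and $r=c_0\eps^2$, with $c_0$ small. By Lemma \ref{lem:J}, $c\le J\le C$ for all quantizers. Call $(\gamma,k)$ \emph{good} if $k\ge m/8$ or $\gamma\ge mJ/16$. At a good pair, Lemma \ref{lem:net} and the hypothesis on $m$ provide an estimator $\wt x$ for which $A=\{\|\wt x-x\|>2r\}$ has probability at most $q=e^{-cr^2m}$. Since $\|h\|\le4r+2\cdot\mathbf 1_A+2\p(A\mid D(\gamma,k))$ and $\|h\|\le2$,
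\begin{equation}\label{eq:third}
\E\|h\|^3\le4rM(\gamma,k)+16q.
\end{equation}

\emph{Step 2. Increments.}
Apply Lemmas \ref{lem:step} and \ref{lem:gauss} to the posterior distribution given $D(\gamma,k)$, and average. For small $c_0$, the chain rule and \eqref{eq:third} give the following at good pairs, with $M=M(\gamma,k)$:
\begin{align}
\big|2[F(\gamma,k+1)-F(\gamma,k)]-JM\big|&\le\tfrac\delta2JM+Cq,\label{eq:inc}\\
2[F(\gamma+J_-,k)-F(\gamma,k)]&\le J_-M,\notag\\
2[F(\gamma+J_+,k)-F(\gamma,k)]&\ge(1+\tfrac\delta2)JM-Cq.\notag
\end{align}
Consequently,
\begin{equation}\label{eq:swap}
F(\gamma+J_-,k)-Cq\le F(\gamma,k+1)\le F(\gamma+J_+,k)+Cq.
\end{equation}

\emph{Step 3. Exchanging all measurements.}
Let $m/2\le k\le2m$. Every pair $(iJ_\pm,k-i-1)$ with $0\le i<k$ is good, because one of $i$ and $k-i-1$ is at least $m/8$. Iterating \eqref{eq:swap} gives
\begin{equation}\label{eq:info}
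F(kJ_-,0)-Cmq\le F(0,k)\le F(kJ_+,0)+Cmq.
\end{equation}

\emph{Step 4. From information to risk.}
Let $l=\lfloor\eps m/2\rfloor\ge\eps m/4$, so that $2\delta m\le\eps l/2$. Sum \eqref{eq:inc} at $\gamma=0$ over $l$ consecutive values of $k$, and then use \eqref{eq:info} and monotonicity:
\begin{align*}
lJ_+R(m)&\ge2[F(0,m+l)-F(0,m)]-Cmq\ge\int_{mJ_+}^{(m+l)J_-}G-Cmq\\
&\ge lJ(1-\delta-\eps/2)\,G((1+\eps)mJ)-Cmq,\\[1ex]
lJ_-R(m)&\le2[F(0,m)-F(0,m-l)]+Cmq\le\int_{(m-l)J_-}^{mJ_+}G+Cmq\\
&\le lJ(1-\delta+\eps/2)\,G((1-\eps)mJ)+Cmq.
\end{align*}
Dividing by $lJ_+$ and $lJ_-$, respectively, proves \eqref{eq:sand} for Bayes risks.

\emph{Step 5. Minimax risks.}
Both experiments are dominated. Estimators with values in $B_2^n$ form a convex, weak-$*$ compact subset of $L^\infty$. On this set the risk at each signal is convex and lower semicontinuous. By the minimax theorem, each minimax risk is the supremum of the Bayes risks. Taking suprema in \eqref{eq:sand} completes the proof. \qed

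\section{Proof of Corollary \ref{cor:sparse}}

For fixed $r\le1$ we have $\log N(\mc X,r)\le s\log(Cn/(sr))=o(m)$, so Theorem \ref{th:opt} applies. The denoising risk over all $s$-sparse vectors is at most $(2+o(1))s\log(n/s)/\gamma$ when $s/n\to0$ \cite[Ch.~8]{Joh}. This gives the upper bound.

For the lower bound we adapt the block prior of \cite{Joh} to the sphere. Let $\gamma=(1+\eps)mJ$, and take $s-1$ disjoint blocks of $p=\lfloor(n-1)/(s-1)\rfloor$ coordinates. Independently in each block, place one entry $\beta=\sqrt{2(1-\eps)\log(p)/\gamma}$ at a uniform position. Use one further, fixed coordinate to make the norm one.

Within a block, the number of null coordinates whose observation exceeds that of the spike tends to infinity in probability. Hence the posterior weight $\omega$ of the true position tends to zero in probability. The Bayes risk of the block is $\beta^2(1-\E\omega)=\beta^2(1-o(1))$. The Bayes version of Theorem \ref{th:opt} gives the lower bound as $\eps\to0$. All signals of this prior have the same $\ell_1$-norm.

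For the stated set $\mc C$, \cite[Prop.~3.10]{CRPW} bounds $(\E\sup_{v\in\overline\Delta}\scp gv)^2$ by $2s\log(n/s)+5s/4$. The absolute value in $w$ adds at most one to the width, by the Gaussian Poincar\'e inequality. Integrating \eqref{eq:main} over $u$ would give a mean squared error of at most $\chi^2((1+\eps)w+C)^2/(mJ)+Ce^{-c\eps^4m}$. For $\chi<1$ and small $\eps$, this contradicts the lower bound. \qed

\section{Proof of Theorem \ref{th:zero}}

We turn measurements quantized by $Q$ into measurements quantized by $Q'$. Write $\kappa,\kappa'$ and $T,T'$ for the associated constants and threshold sets. By monotonicity we may take $m'=\lfloor m\kappa/((1+\eps)\kappa')\rfloor$. Fix a small $\delta>0$, depending on $Q,Q',\eps$, such that all gaps within $T$ and within $T'$ exceed $4\delta$. Put $r=\delta/(8\sqrt{\log m})$.

Set aside two batches of $\lfloor\eps m/10\rfloor$ measurements. The number $m_1$ of remaining measurements satisfies $m_1\kappa\ge(1+0.7\eps)m'\kappa'$.

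\emph{Step 1. Localization.}
By Lemma \ref{lem:net}, the first batch yields a unit vector $\wt x$ with $\|\wt x-x^*\|\le r$, except with probability $m^{-3}$. Condition on such an $\wt x$, and let $\rho=\scp{\wt x}{x^*}$. Decompose a row as $a=u\wt x+a^\perp$ with $a^\perp\perp\wt x$. Then
\[
\scp a{x^*}=\rho u+\omega,\qquad \omega=\scp{a^\perp}{x^*}.
\]
The variable $\omega$ is independent of $u$ and has variance at most $r^2$. Thus $\p(|\omega|>\delta/2)\le2m^{-8}$.

The number $\rho$ is unknown. We therefore carry out Steps 2 and 3 for each $\theta$ in a grid of mesh $m^{-4}$ in $[1-r^2,1]$.

\emph{Step 2. Collecting measurements near a threshold.}
Among the $m_1$ measurements, retain those with $\theta u=t+o$ for some $t\in T$ and $|o|\le\delta$. Record the triple consisting of $o$, $a^\perp$ and the bit $\mathbf 1\{\rho u+\omega\ge t\}$, which can be read from $y$. The offset $o$ has the sub-probability density
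\[
f(o)=\theta^{-1}\sum_{t\in T}\phi\big((t+o)/\theta\big)=\kappa\phi(0)(1+O(\delta)),\qquad|o|\le\delta.
\]
Define $\bar f$ in the same way from $T'$, and put $p=\int_{-\delta}^\delta\bar f$ and $K=\max\bar f/f=(\kappa'/\kappa)(1+O(\delta))$.

Accept each triple with probability $\bar f(o)/(Kf(o))$. Each measurement then yields an accepted triple with probability $p/K$. In an accepted triple, $o$ has density $\bar f/p$, and $a^\perp$ is an independent standard Gaussian vector in $\wt x^\perp$.

\emph{Step 3. Simulation.}
Generate $m'$ pairs $(u'\wt x+a^\perp,y')$ as follows. Draw $u'\sim N(0,1)$.
\begin{itemize}
\item If $\theta u'$ is farther than $\delta$ from $T'$, draw a fresh $a^\perp$ and put $y'=Q'(\theta u')$.
\item Otherwise take the next accepted triple. Choose $t'\in T'$ with probability proportional to $\phi((t'+o)/\theta)$, and replace $u'$ by $(t'+o)/\theta$. Let $y'$ be the level of $Q'$ just above or just below $t'$, according to the recorded bit.
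\end{itemize}
With an unlimited supply of triples, the new rows would be exactly i.i.d.\ $N(0,I_n)$. The actual supply and demand are binomial with means $m_1p/K$ and $m'p$. For small $\delta$ the ratio of these means is at least $1+\eps/2$. So the supply runs out with probability at most $2e^{-cm}$, in which case we complete the sample arbitrarily.

Now suppose that $|\theta-\rho|\le m^{-4}$ and $|\omega|\le\delta/2$. In the first case, $y'$ equals the correct label $Q'(\rho u'+\omega)$. In the second case, both $\rho u-t$ and $\rho u'-t'$ equal $o+O(m^{-4})$. Hence $y'$ is correct unless $|o+\omega|\le Cm^{-4}$, which has probability $O(m^{-4})$. For this $\theta$, the simulated sample is therefore within total variation distance $O(m^{-3})$ of $m'$ measurements quantized by $Q'$.

\emph{Step 4. Selection.}
Apply to each simulated sample a $B_2^n$-valued decoder with maximal risk at most $R_{Q'}(m')+m^{-3}$. Project its output onto the ball of radius $r$ around $\wt x$, which cannot increase the error. Then normalize. Normalization multiplies the squared error by at most $(1-r)^{-1}$, since
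\[
\|v-x^*\|^2\ge\|v\|\cdot\big\|v/\|v\|-x^*\big\|^2.
\]
We obtain at most $m^4$ unit vectors, all within $3r$ of $x^*$. The one for the grid point closest to $\rho$ has mean squared error at most $(1-r)^{-1}R_{Q'}(m')+O(m^{-3})$.

Select the candidate with the fewest sign disagreements on the second batch. A candidate at angle $\vartheta$ from $x^*$ disagrees with probability $\vartheta/\pi$. By Bernstein's inequality and a union bound, with probability at least $1-m^{-3}$ every angle is estimated within $\delta\vartheta+C\log(m)/m$. The selected angle is then at most $\frac{1+\delta}{1-\delta}$ times the smallest one, plus $C\log(m)/m$. Angles and distances agree here up to a factor $1+O(r^2)$. For small $\delta$, Minkowski's inequality completes the proof. \qed

\section{Proofs of Corollary \ref{cor:budget} and Theorem \ref{th:trade}}

\begin{proof}[Proof of Corollary \ref{cor:budget}]
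Since $J_b\le\sigma^{-2}$, an optimal depth exists. For the upper bound, apply Theorem \ref{th:opt} with $\eps/2$ to a quantizer of that depth with $J\ge(1-\eps/4)J_b$.

For the lower bound, take any $b$-bit quantizer and put $m=\lfloor BJ_*/J\rfloor$. Then $m\ge\lfloor B/b\rfloor$, so $R_Q(\lfloor B/b\rfloor)\ge R_Q(m)$. Moreover, $m\ge\lfloor\sigma^2J_*B\rfloor$ and $mJ\le BJ_*$. Now apply Theorem \ref{th:opt}, whose constants do not depend on $Q$.
\end{proof}

For Theorem \ref{th:trade} we use the notation of Appendix \ref{app:J} and two ways of varying $\sigma$.

\emph{Thresholds fixed relative to the noise.}
If $T/\sigma$ is held fixed, then $i(u)=\sigma^2\iota(\sigma u)\in[0,1]$ does not depend on $\sigma$, and $j=\sigma\int i(u)\phi(\sigma u)\,du$. Taking suprema shows that $j_b$ is locally Lipschitz in $\sigma$, uniformly in $b$, and that
\begin{equation}\label{eq:mono}
\sigma\mapsto\sigma J_b(\sigma)\quad\text{is nonincreasing.}
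\end{equation}

\emph{Thresholds fixed relative to the input.}
Let $H=(z+\sigma\xi_1)/\sqrt{1+\sigma^2}\sim N(0,1)$ and $\gamma=\sigma^{-2}$, and hold the bins of $H$ fixed. Observing $z$ is equivalent to observing $\sqrt\gamma H+g$. With $M(\gamma)=\E\var(H\mid k_1,\sqrt\gamma H+g)$, identity \eqref{eq:var} becomes
\begin{equation}\label{eq:jM}
j=1-(1+\gamma)M(\gamma).
\end{equation}
A Gaussian observation of precision $\gamma'$ reduces a variance $v$ to at most $v/(1+\gamma'v)$ on average, as the linear estimator shows. Let the bins of $H$ have probabilities $P_k$ and conditional variances $v_k$. Applying this bound within each bin gives
\begin{equation}\label{eq:cell}
J\ge\sum_kP_k\,\frac{1-v_k}{\sigma^2+v_k}.
\end{equation}
The same bound and Jensen's inequality give $M(\gamma+\gamma')\le M(\gamma)/(1+\gamma'M(\gamma))$; cf.\ \cite{GWSV}. This inequality passes to the infimum $M_b$ over $b$-bit quantizers. Thus $M_b'\le-M_b^2$ almost everywhere, and \eqref{eq:jM} yields
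\begin{equation}\label{eq:der}
\frac{d}{d\gamma}\log j_b\ge-\frac{1-j_b}{1+\gamma}\quad\text{almost everywhere.}
\end{equation}

We also use two known facts about the least mean squared error $D_b$ of a $2^b$-level quantizer for $N(0,1)$, which is attained by a symmetric quantizer. They are $D_2\approx0.1175$ \cite{Max} and $D_b\le C4^{-b}$ \cite{GL}.

\begin{proof}[Proof of (a)]
The function $\Gamma(\sigma)=\max_{b\ge2}j_b/(bj_1)$ is continuous. It suffices to show that $\Gamma>1$ on $(0,0.4]$, that $\Gamma$ is strictly decreasing on $[0.4,\infty)$, and that $\Gamma(1)<1$.

\emph{Step 1. Small noise.}
Quantize $H$ at $0$ and $\pm3/4$. We have $\Phi(3/4)=0.773372\ldots$ and $\phi(3/4)=0.301137\ldots$. The inner bins have total probability $0.5467\ldots$ and conditional variance $0.0458\ldots$. The outer bins have total probability $0.4532\ldots$ and conditional variance $0.2309\ldots$. By \eqref{eq:cell},
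\[
J_2(\sigma)\ge f(\sigma):=\frac{0.521}{\sigma^2+0.046}+\frac{0.348}{\sigma^2+0.231}.
\]
For $\sigma\in(\sigma_-,\sigma_+]$, \eqref{eq:mono} and \eqref{eq:one} give $\sigma J_2\ge\sigma_+f(\sigma_+)$ and $2\sigma J_1\le4/(\pi\sqrt{\alpha+\sigma_-^2})$. These bounds are as follows.
\begin{center}
\begin{tabular}{|l|c|c|c|c|}
\hline
$(\sigma_-,\sigma_+]$&$(0,0.25]$&$(0.25,0.34]$&$(0.34,0.38]$&$(0.38,0.40]$\\ \hline
$\sigma J_2\ge$&$1.496$&$1.437$&$1.392$&$1.367$\\
$2\sigma J_1\le$&$1.494$&$1.434$&$1.388$&$1.365$\\ \hline
\end{tabular}
\end{center}
Hence $\Gamma>1$ on $(0,0.4]$.

\emph{Step 2. Monotonicity.}
The equality in \eqref{eq:one} shows that $j_1\sqrt{1+\alpha\gamma}$ is nonincreasing in $\gamma$. Together with \eqref{eq:der}, this gives
\[
2(1+\gamma)\frac d{d\gamma}\log\frac{j_b}{j_1}\ge\frac{\alpha(1+\sigma^2)}{\alpha+\sigma^2}-2(1-j_b).
\]
The fraction on the right decreases to $\alpha$ as $\sigma$ grows. For $b\ge2$ we have $j_b\ge\sigma^2f(\sigma)$. This lower bound is increasing, and it exceeds $0.547$ at $\sigma=0.4$ and $0.673$ at $\sigma=0.6$. The right-hand side is therefore at least $0.909-0.906$ on $[0.4,0.6]$, and at least $\alpha-0.654$ beyond. Both numbers are positive. So each $j_b/j_1$ is strictly decreasing in $\sigma\ge0.4$. The same holds for $\Gamma$, since the maximum defining it is attained.

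\emph{Step 3. Unit noise.}
At $\sigma=1$, \eqref{eq:one} gives $j_1\ge\sqrt2/\pi>0.45$. Given $z$, a two-bit measurement quantizes $\xi_1$ to four levels. Hence $j_2\le1-D_2<0.9$ by \eqref{eq:var}. For $b\ge3$ we have $j_b/b\le1/3$. Thus $\Gamma(1)<1$.
\end{proof}

\begin{proof}[Proof of (b)]
Let $\sigma\le1$ and $\nu=\sigma2^b$. We first show that, with absolute constants,
\begin{equation}\label{eq:three}
1-C\nu^{-2}\le j_b\le\min\{1-c(1+\nu)^{-2},\,C\nu\}.
\end{equation}
The lower bound follows from \eqref{eq:jM} and $M_b\le D_b$.

For the first upper bound, let $n(z)$ count the thresholds within distance $\sigma$ of $z$. They cut the range $[-1,1]$ of $\xi_1$ into at most $n(z)+1$ intervals, of lengths $l_k$. Hence
\[
1-\sigma^2\iota(z)\ge\phi(1)\sum_k l_k^3/12\ge c(1+n(z))^{-2}.
\]
Since $\E n(g)\le2\phi(0)\nu\le\nu$, Jensen's inequality gives the claim.

For the second upper bound, let $d=\operatorname{dist}(z,T)/\sigma$. Let $A\subseteq\{|\xi_1|\ge d\}$ be the event that $z+\sigma\xi_1$ leaves the bin of $z$. The other bins contribute at most $\E[\xi_1^2;A]$ to $\sigma^2\iota(z)$. The bin of $z$ contributes $\E[\xi_1;A]^2/\p(A^c)$, which is also at most $\E[\xi_1^2;A]$ if $d\ge1$. Thus for all $d$,
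\begin{equation}\label{eq:dom}
\sigma^2\iota(z)\le Ce^{-d^2/4}.
\end{equation}
Integrating and summing over the thresholds gives $j_b\le C\nu$, which proves \eqref{eq:three}.

Now let $b_0=\lceil\ell+\frac12\log_2\ell\rceil$, and let $b$ be optimal. Since $j_{b_0}\ge1-C/\ell$, for small $\sigma$ we have
\[
b\le b/j_b\le b_0/j_{b_0}\le b_0+C.
\]
Together with $j_b\le C\nu$, this implies $\nu\ge cb/\ell$. Hence first $b\ge\ell/2$, and then $\nu\ge c$. By \eqref{eq:three},
\[
b_0+C\ge b/j_b\ge b(1+c\nu^{-2})\ge b+c\,4^{b_0-b}.
\]
So $b_0-b$ is bounded above as well.
\end{proof}

\begin{proof}[Proof of (c)]
Suppose that, as $\sigma\to0$, the thresholds converge to the distinct thresholds of a quantizer $Q$. Split the integral defining $J$ according to the nearest threshold $t$, and substitute $z=t+\sigma u$. In the variable $u$ the other thresholds move to infinity, so $\sigma^2\iota(t+\sigma u)\to i_1(u)$. By \eqref{eq:dom} and dominated convergence,
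\[
\sigma J\to\kappa(Q)\,\phi(0)\int i_1,\qquad\text{and hence}\qquad J/J_1\to\kappa(Q).
\]
The thresholds of $Q_\sigma$ are $\sqrt{1+\sigma^2}$ times those of $Q_0$, so $J_b^{\rm LM}/J_1\to\kappa(Q_0)<2^b-1$. Fixed quantizers with all thresholds close to zero show that $\liminf J_b/J_1\ge2^b-1$. The claim follows.
\end{proof}

\end{document}
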